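# Order-Uniform Stability and Minimal-Order Selection in Distributed Integral Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen recently proved input-to-state stability (ISS) for a distributed controller that adds integrators online. His bound requires a maximum order and deteriorates with it, and the selected order is not shown to be minimal. We remove these limitations by changing the controller realization and the switching rule. We consider single-integrator agents with noisy relative measurements on a directed, time-varying graph. We assume that the proportional loop is uniformly exponentially stable and that the total integral gain is below an explicit margin. Each agent adds and deletes integrators without exchanging messages. One controller, with no order cap, then satisfies an ISS estimate with respect to the $m$th target derivative for every $m$, up to a threshold term that can be made to vanish. The overshoot and gain do not depend on the orders visited. For noise-free polynomial signals, bounded weights and vanishing thresholds, every agent settles at its own minimal order. On a fixed connected undirected graph with a cap $q_{\max}$, the decay rate is proportional to $1/q_{\max}$, whereas the earlier rate is exponentially small. This dependence is optimal among common integral controllers with the same proportional gain.

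## I. Introduction

What does a network lose by not knowing how many integrators it needs? By the internal model principle [1], following a polynomial target of degree $d$ requires $d+1$ integrations in each agent's loop. When $d$ is known, $PI^n$-type protocols supply them [2]. When it is unknown, the agents must find the order while the loop is running, and every change of order disturbs the errors on which the next decision is based.

The closest work is Chen's order-adaptive distributed integral controller (OADIC) [3]. It operates on a fixed undirected graph and uses max-consensus to raise a common order, up to a cap $q_{\max}$. Its main theorem [3, Theorem 2] proves stability of each fixed order, an ISS bound for the switched system, and convergence properties of the final order. The ISS constants depend on $q_{\max}$, and we show that the decay rate is exponentially small in $q_{\max}$. The input in that bound contains the first $q_{\max}$ target derivatives, so it is unbounded even for a quadratic target. Insufficient orders are rejected [3, Theorem 3], but superfluous integrators are never removed. Noise and changing graphs are left open.

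A second line of work treats high-order coordination at a fixed order. Conventional high-order consensus can lose stability as the network grows [4]. Compositional designs avoid this and allow time-varying graphs, but they require additional signaling and a prescribed order [5].

A third line concerns a single plant with an unknown exosystem. Exponential regulation is possible given a bound on the number of sinusoids [6]. Li and Weiss [7] need no such bound for a known plant and a known frequency band. They use a contractive filter cascade with nonexpansive resizing to obtain moment bounds that are uniform in the filter order. Our energy argument is related to theirs in spirit. Their exogenous signals are bounded harmonics, which excludes nonconstant polynomial targets.

Our controller uses several established ideas: PI blocks in automatic-reset form [8], cascades in which each stage processes the residual of the previous one [9], low integral gain [10], and threshold-triggered switching [11]. The new ingredient is a peak-gain bound for the cascade that holds for every length and under arbitrary changes of length.

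The contributions are the following.

1. Under exponential stability of the proportional loop and a small-gain condition, we prove ISS estimates for all comparison orders simultaneously (Theorem 1). Their overshoot and gain are independent of the cap and of the orders visited. Directed time-varying graphs, noise, and $q_{\max}=\infty$ are allowed.
2. With bounded weights, we give conditions under which every agent settles at exactly the order it needs (Theorem 2). For noise-free polynomial signals on a fixed digraph rooted at the target, local gain tuning makes all knowledge of the graph unnecessary (Theorem 3).
3. On fixed connected undirected graphs, we determine within a factor of two the best decay rate of a common order-$q$ integral controller with a given proportional gain (Theorem 4). The capped switched design attains this rate up to an absolute constant.

These results concern the algorithm of Section IV, not the original switching rule of [3]. Sections II and III give the preliminaries and the problem. Sections V and VI treat stability and order selection. Section VII compares the two designs analytically, and Section VIII concludes.

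## II. Preliminaries

### A. Notation

Piecewise continuous functions are right-continuous, have left limits, and have finitely many jumps on bounded intervals. Vector inequalities are entrywise, and $[a]_+=\max\{a,0\}$. For a weight vector $p\ge\mathbf 1$, fixed below, put $\|v\|=\max_i|v_i|/p_i$. For $\beta\ge0$, define

$$\|f\|_{\beta,t}=\sup_{0\le\tau\le t}\exp(-\beta(t-\tau))\|f(\tau)\|,$$

and define $|f|_{\beta,t}$ likewise for scalar signals.

We call $\Psi$ *$\beta$-monotone* if $\exp(\beta t)\Psi(t)$ is nondecreasing. The function $t\mapsto\|f\|_{\beta,t}$ has this property. If $\Psi$ has it and $\|f\|\le\Psi$ on $[0,t]$, then $\|f\|_{\beta,t}\le\Psi(t)$.

### B. Auxiliary lemmas

**Lemma 1 (Carlson [12]).** For measurable $f:[0,\infty)\to\mathbb R$,

$$\Big(\int_0^\infty|f|\,dt\Big)^4\le\pi^2\int_0^\infty f^2\,dt\int_0^\infty t^2f^2\,dt.$$

**Lemma 2 ([13, Theorem 1]).** Let $A(t)$ be bounded and piecewise continuous, with nonnegative off-diagonal entries and zero row sums. Suppose there are $T,\epsilon>0$ and a node from which, for every $t$, all nodes are reachable along the arcs $j\to i$ with $\int_t^{t+T}A_{ij}>\epsilon$. Then the consensus set of $\dot x=A(t)x$ is uniformly exponentially stable.

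**Lemma 3 ([14, Chapters 2 and 6]).** Let $H_0$ have nonpositive off-diagonal entries, and let $\lambda_1$ be the least real part of its eigenvalues. For $\lambda<\lambda_1$, the matrix $(H_0-\lambda I)^{-1}$ is nonnegative, and hence $H_0p\ge\lambda p$ for some $p\ge\mathbf 1$. If $H_0$ is irreducible, such a $p$ also exists for $\lambda=\lambda_1$.

## III. Problem Formulation

Consider a target $x_0\in C^1$ and agents

$$\dot x_i=u_i+d_i(t),\qquad i=1,\dots,n, \tag{1}$$

with continuous disturbances $d_i$. The desired displacements are consistent in the sense of [3]: $\bar\zeta_{ij}=\bar\zeta_i-\bar\zeta_j$ with $\bar\zeta_0=0$. Agent $i$ uses the single signal

$$y_i=\kappa_i\sigma_i+\nu_i,\qquad \sigma_i=\sum_{j=0}^n a_{ij}(t)\,(x_i-x_j-\bar\zeta_{ij}). \tag{2}$$

The weights $a_{ij}\ge0$, proportional gains $\kappa_i>0$ and noises $\nu_i$ are piecewise continuous in time.

Let $L$ be the Laplacian of the agent graph, $A_0=\operatorname{diag}(a_{i0})$, $H_0=L+A_0$ and $H=\operatorname{diag}(\kappa_i)H_0$. With $e_i=x_i-x_0-\bar\zeta_i$ and $w_i=\dot x_0-d_i$, we have

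$$\dot e=u-w,\qquad y=H(t)e+\nu. \tag{3}$$

Thus $w_i$ is the input that agent $i$ needs for exact tracking. For a fixed graph, $\lambda_1$ refers to $H_0$.

**Assumption 1.** There are $p\ge\mathbf 1$, $K\ge1$ and $\mu>0$ such that the transition matrix of $\dot e=-H(t)e$ satisfies

$$\|\Phi(t,s)\|\le K\exp(-\mu(t-s)),\qquad t\ge s\ge0. \tag{4}$$

**Remark 1.** Assumption 1 holds if the gains $\kappa_i$ are constant, the weights are bounded, and the connectivity condition of Lemma 2 holds with the target as root. In particular, $\lambda_1>0$ for a fixed graph in which every agent is reachable from the target.

If $H(t)p\ge\mu p$ for all $t$, then (4) holds with $K=1$, because $\Phi\ge0$ and $\Phi(t,s)p\le\exp(-\mu(t-s))p$. For the connected undirected graphs of [3] and $\kappa_i=\kappa$, Lemma 3 therefore gives $K=1$ and $\mu=\kappa\lambda_1$.

**Problem 1.** Design a controller, linear between switches and driven only by $y_i$, that achieves $e\to0$ whenever $\nu\to0$ and some derivative of each $w_i$ tends to zero. The orders of these derivatives are unknown. For polynomial $w_i$ and $\nu=0$, each agent should eventually carry no superfluous integrator.

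## IV. Algorithm

Agent $i$ has its own order $q_i(t)\le q_{\max}$, where $q_{\max}=\infty$ is allowed. It implements

$$u_i=-y_i+\rho_i+\sum_{l=1}^{q_i-1}\xi_{il}, \tag{5}$$

$$\dot\xi_{il}=b_l\Big(u_i-\sum_{j=1}^l\xi_{ij}\Big),\qquad l=1,\dots,q_i-1. \tag{6}$$

We set $\xi_{il}=0$ for $l\ge q_i$. The term $\rho_i$ is a short ramp used after a deletion.

At a fixed order with $\rho_i=0$, the residuals $\epsilon_l=u_i-\sum_{j\le l}\xi_{ij}$ satisfy $\dot\epsilon_{l-1}=\dot\epsilon_l+b_l\epsilon_l$, with $\epsilon_0=u_i$ and $\epsilon_{q_i-1}=-y_i$. The transfer function from $y_i$ to $u_i$ is therefore $-\prod_{l<q_i}(1+b_l/s)$. This is an order-$q_i$ integral controller in the sense of [3].

The gains satisfy

$$b_1\ge b_2\ge\dots>0,\qquad B:=\sum_{l\ge1}b_l\le4b_2,\qquad b_l^{1/l}\to1. \tag{7}$$

For example, take $b_1=b_2=b_3=B/4$ and $b_l=(g_l-g_{l+1})B/4$ for $l\ge4$, where

$$\text{(a)}\ \ g_l=\frac{\log4}{\log l},\qquad\text{or, if }q_{\max}<\infty,\quad\text{(b)}\ \ g_l=\frac{q_{\max}+3}{l+q_{\max}-1}. \tag{8}$$

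Choice (a) gives $b_l\ge B/[4(l+1)\log^2(l+1)]$ for $l\ge2$. Choice (b) gives $b_{q_{\max}}\ge B/(16q_{\max})$.

Next, choose $\bar\theta>0$ and a continuous nonincreasing $\varphi:[0,\infty)\to(0,1]$ with $\varphi(t/2)\le c_\varphi\varphi(t)$ for some constant $c_\varphi$. Then $1/\varphi$ grows at most polynomially. Examples are $\varphi=1$ and $\varphi=1/\log(3+t)$. The thresholds

$$\theta_q(t)=\bar\theta\,2^q\varphi(t)^{1/q},\qquad q\ge1, \tag{9}$$

increase with $q$ and satisfy $\theta_q(t/2)\le c_\varphi\theta_q(t)$.

Each agent has its own infinite sequence of positive decision instants, at least $T_d>0$ apart. Put $T_r=\min\{T_d,1/B\}$. Starting from $q_i=1$ and $\rho_i=0$, the agent applies two rules, in this order, at every $t\ge0$.

- **Activation.** While $q_i<q_{\max}$ and $|y_i(t)|\ge\theta_{q_i}(t)$, append a state with value zero and increase $q_i$ by one.
- **Deletion.** If $t$ is a decision instant, $q_i\ge2$, and $|y_i(t)|+|\xi_{i,q_i-1}(t^-)|<\theta_{q_i-1}(t)$, delete the last state and decrease $q_i$ by one. If the deleted value is $\xi^-$, use $\rho_i(\tau)=\xi^-[1-(\tau-t)/T_r]_+$ until the next deletion.

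The two rules never act at the same instant, and $|y_i|<\theta_{q_i}$ whenever $q_i<q_{\max}$. The sum $\rho_i+\sum_l\xi_{il}$ is continuous, so order changes cause no jump in $u_i$. If the most recent deletion removed stage $l$ at time $s$, then $[1-x]_+\le\exp(-x)$ gives

$$|\rho_i(t)|\le\exp(-\beta(t-s))\,|\xi_{il}(s^-)|,\qquad 0\le\beta\le B. \tag{10}$$

For the analysis, let $r(t)$ be any piecewise constant, nonnegative integer signal. A *cascade* of length $r(t)$ with input $u$ has $\xi_l=0$ for $l>r(t)$. On each maximal interval where $r\ge l$, the state $\xi_l$ starts at zero and obeys $\dot\xi_l=b_l(u-\sum_{j\le l}\xi_j)$. For given $r$, the cascade is linear in $u$. Define $W_0=1$ and

$$W_l(s)=\prod_{j=1}^l\frac{s}{s+b_j},\qquad F_l=W_{l-1}-W_l,\qquad\text{so that}\quad sF_l=b_l\Big(1-\sum_{j\le l}F_j\Big). \tag{11}$$

The next lemma is the central estimate.

**Lemma 4.** Let $(b_l)$ be any positive nonincreasing sequence with sum at most $B$, and put $\Lambda_k=1+[6(B/b_k)^3]^{1/4}$. Let $Q\ge1$, suppose $r\le Q$ on $[0,t]$, and let $0\le\beta\le b_Q/4$.

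(i) If $u=\dot h$ with $h$ absolutely continuous, then $\sum_l|\xi_l(t)|\le2\Lambda_2B\,|h|_{\beta,t}$.

(ii) If $u$ is piecewise continuous, then $\sum_l|\xi_l(t)|\le3\Lambda_3(B/b_1)\,|u|_{\beta,t}$.

*Proof.* First, consider the unforced system $\dot\eta_j=-b_j\sum_{k\le j}\eta_k$, $j=1,\dots,l$. Its energy $E=\sum_j\eta_j^2/b_j$ satisfies

$$\dot E=-\Big(\sum_j\eta_j\Big)^2-\sum_j\eta_j^2\le-\Big(\sum_j\eta_j\Big)^2-b_lE. \tag{12}$$

Second, let $\psi_l$ be the inverse Laplace transform of $W_l-1$, and put $f_l(\tau)=\exp(\beta\tau)\psi_l(\tau)$. We claim that

$$\int_0^\infty|f_l|\,d\tau\le\Lambda_2-1,\qquad 1\le l\le Q. \tag{13}$$

For $l=1$, the integral is $b_1/(b_1-\beta)\le4/3<6^{1/4}$. Let $l\ge2$. By (11), $\psi_l=-\sum_{j\le l}\eta_j$ for the unforced solution with $\eta_j(0)=b_j$. Multiplying (12) by $\exp(2\beta\tau)$ and integrating gives $\int f_l^2\le E(0)\le B$.

On the line $\operatorname{Re}s=-\beta$, we have $|s|\le|s+b_j|$ for $j\le l$. Hence

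$$|W_l'(s)|=\Big|\sum_{j\le l}\frac{b_j\,s^{l-1}}{(s+b_j)\prod_{k\le l}(s+b_k)}\Big|\le\frac{B}{|s+b_1|\,|s+b_2|}.$$

Parseval's identity yields

$$\int_0^\infty\tau^2f_l^2\,d\tau\le\frac{B^2}{2\pi}\int_{\mathbb R}\frac{d\omega}{[\omega^2+(3b_2/4)^2]^2}=\frac{16B^2}{27b_2^3}.$$

Since $16\pi^2/27<6$, Lemma 1 proves (13).

Third, we construct a solution $\hat\xi_1,\dots,\hat\xi_Q$ with all stages permanently active and $|\hat\xi_l|\le b_lN$, where $N$ is $\beta$-monotone.

In case (i), take $\hat\xi_l=b_l(h+\psi_l*h)$. The identity $W_l=1-\sum_{j\le l}b_jW_j/s$ gives $\hat\xi_l=b_l(h-\sum_{j\le l}\int_0^{\cdot}\hat\xi_j)$, so the cascade equations hold. By (13), we may take $N(\tau)=\Lambda_2|h|_{\beta,\tau}$.

In case (ii), solve $\dot h=-b_1h+u$ with $h(0)=0$, and put $\hat\xi_1=b_1h$. Then $|h|_{\beta,\tau}\le4|u|_{\beta,\tau}/(3b_1)$ and $u-\hat\xi_1=\dot h$. The preceding construction, applied to the gains $b_2,b_3,\dots$, supplies the other stages. We may take $N(\tau)=4\Lambda_3|u|_{\beta,\tau}/(3b_1)$.

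Finally, we account for switching. For $l\le r(t)$, let $s_l$ be the start of the activity interval of stage $l$ that contains $t$. Then $s_1\le s_2\le\cdots$. Define

$$E(\tau)=\sum_{l\le r(t),\ s_l\le\tau}\frac{(\xi_l(\tau)-\hat\xi_l(\tau))^2}{b_l}.$$

The indices in this sum form an initial segment, and the differences obey the unforced equations. Thus $\dot E\le-2\beta E$ between the times $s_l$. At $s_l$, stage $l$ adds $\hat\xi_l(s_l)^2/b_l\le b_lN(s_l)^2$ to $E$. Each stage enters only once, so

$$E(t)\le\sum_{l\le r(t)}b_l\exp(-2\beta(t-s_l))N(s_l)^2\le BN(t)^2.$$

By the Cauchy–Schwarz inequality, $\sum_l|\xi_l(t)|\le BN(t)+\sqrt{BE(t)}\le2BN(t)$. Both claims follow. ∎

Under (7), we have $\Lambda_2\le1+384^{1/4}<5.5$.

**Lemma 5.** The closed loop has a unique solution on $[0,\infty)$, with finitely many order changes on bounded intervals.

*Proof.* Between order changes, the system is linear. Only finitely many activations occur at one instant, because $\theta_q(t)\to\infty$ as $q\to\infty$. By right-continuity of $y$, the next change, if any, occurs at a well-defined later time.

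Suppose that changes accumulate at $T<\infty$. Apply Lemma 4 with $\beta=0$ to the two terms of $u_i=\dot e_i+w_i$, and use (10). This gives $\|\dot e(t)\|\le C(1+\|e\|_{0,t})$ on $[0,T)$, with $C$ independent of the orders. Gronwall's inequality bounds $e$, and hence $y$. Since $\theta_q\ge\bar\theta2^q\varphi(T)$ on $[0,T]$, the orders are bounded. There are finitely many deletions before $T$, and hence finitely many activations, a contradiction. ∎

We next describe the ideal controller states. Call $\mathbf m=(m_1,\dots,m_n)$ *admissible* if $m_i$ is an integer with $1\le m_i\le q_{\max}$ and $w_i\in C^{m_i-1}$ for each $i$. Write $\underline m=\min_im_i$ and $\bar m=\max_im_i$. These comparison orders are used only in the analysis.

Fix $i$ and put $M=m_i-1$. Set $\xi_{il}^*=0$ for $l>M$. For $1\le l\le M$, let $P_l$ be the Taylor polynomial at zero, truncated after degree $M-1$, of

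$$F_l(s)=\frac{s^{l-1}}{b_1\cdots b_{l-1}}\prod_{j\le l}(1+s/b_j)^{-1},$$

and set $\xi_{il}^*=P_l(d/dt)w_i$.

Suppose $M\ge1$. By (11), $\sum_{l\le M}P_l=1$ and $sP_l-b_l(1-\sum_{j\le l}P_j)=c_ls^M$, where $c_l$ is the coefficient of $s^{M-1}$ in $F_l$. Therefore

$$\dot\xi_{il}^*=b_l\Big(w_i-\sum_{j\le l}\xi_{ij}^*\Big)+c_lw_i^{(M)},\qquad l\le M, \tag{14}$$

$$\sum_{l\le M}\xi_{il}^*=w_i,\qquad \xi_{iM}^*=\frac{w_i^{(M-1)}}{b_1\cdots b_{M-1}}. \tag{15}$$

Expanding $F_l$ gives $|c_l|\le\binom{M-1}{l-1}b_M^{1-M}$, so $\sum_l|c_l|\le(2/b_M)^{M-1}$.

Put $z_{il}=\xi_{il}-\xi_{il}^*$ and

$$\begin{aligned}
\delta(t)&=\max_i\big(|w_i^{(m_i-1)}(t)|+|\nu_i(t)|\big),&\qquad \chi&=\max_i\sum_l|\xi_{il}^*(0)|,\\
\vartheta(t)&=\max\{\theta_{q_i(t)}(t):q_i(t)<m_i\},& D(t)&=\chi\exp(-\beta t)+|\delta+\vartheta|_{\beta,t},
\end{aligned} \tag{16}$$

where an empty maximum is zero. If $\bar m=1$, then $\chi=\vartheta=0$. Otherwise $\vartheta\le\theta_{\bar m-1}$. Finally, define $\Gamma_1=3\Lambda_3B/b_1$ and, for $M\ge1$,

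$$G_M=\sqrt{\frac B{b_M}}\Big[1+\frac4{b_M}\Big(\Big(\frac2{b_M}\Big)^{M-1}+2B+\frac1{T_d}\Big)\Big],\qquad \Gamma_{M+1}=\Big(1+\frac{3\Lambda_{M+3}B}{b_{M+1}}\Big)G_M.$$

All these constants are at least one.

**Lemma 6.** Let $\mathbf m$ be admissible, let $Q\ge\bar m$ bound all orders on $[0,T]$, and let $0\le\beta\le b_Q/4$. Then, for $t\le T$,

$$\max\Big\{|\rho_i(t)|,\ \sum_l|z_{il}(t)|\Big\}\le11B\,|e_i|_{\beta,t}+\Gamma_{m_i}D(t). \tag{17}$$

*Proof.* We omit the index $i$ on the controller states and first bound $\sum_l|z_l|$. If $M=0$, then $z=\xi$, and the bound follows from Lemma 4 and $u_i=\dot e_i+w_i$.

Let $M\ge1$. For an inactive stage $l\le M$, we have $\dot\xi_l=0$ and $u_i-\sum_{j\le l}\xi_j=\rho_i-y_i$. Hence (6), (14) and (15) give, between order changes,

$$\dot z_l=b_l\Big(\dot e_i-\sum_{j\le l}z_j\Big)+f_l,\qquad l\le\max\{q_i-1,M\}.$$

Here $f_l=0$ for $l>M$, and

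$$f_l=-c_lw_i^{(M)}-b_l\,\mathbb 1_{\{l\ge q_i\}}(\rho_i-y_i),\qquad l\le M.$$

A deletion of stage $l\le M$ at time $s$ leaves $q_i(s)=l<m_i$. It therefore changes $z_l$ by at most $\theta_l(s)\le\vartheta(s)$.

If $q_i(t)\le M$, then $|y_i(t)|\le\vartheta(t)$. Moreover, the most recent deletion, if any, removed a stage $l\le M$, so (10) gives $|\rho_i(t)|\le|\vartheta|_{\beta,t}$. Consequently, at all times,

$$\sum_l|f_l(t)|\le\big[(2/b_M)^{M-1}+2B\big]\,|\delta+\vartheta|_{\beta,t}.$$

Write $z=z'+z''$, where $z'$ is the cascade of length $\max\{q_i-1,M\}$ with input $\dot e_i$. Lemma 4(i) gives $\sum_l|z_l'(t)|\le11B|e_i|_{\beta,t}$.

The first $M$ components of $z''$ start at $-\xi_l^*(0)$, obey $\dot z_l''=-b_l\sum_{j\le l}z_j''+f_l$, and undergo the jumps just described. By (12) and the Cauchy–Schwarz inequality, their unforced flow over a time $\tau$ has $\ell^1$ operator norm at most $\sqrt{B/b_M}\exp(-b_M\tau/2)$. We have $b_M/2-\beta\ge b_M/4$, the jumps are at least $T_d$ apart, and

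$$\sum_{k\ge0}\exp(-kb_MT_d/4)\le1+\frac4{b_MT_d}.$$

Variation of constants therefore gives $\sum_{l\le M}|z_l''(t)|\le G_MD(t)$.

The remaining components of $z''$ form a cascade with gains $b_{M+1},b_{M+2},\dots$ and input $-\sum_{j\le M}z_j''$. Lemma 4(ii) bounds their absolute sum by $3\Lambda_{M+3}(B/b_{M+1})G_MD(t)$. Adding the three estimates proves the bound on $z$.

It remains to bound $\rho_i$, for any $M\ge0$. A value deleted at time $s$ has modulus at most $\vartheta(s)$ if $l\le M$, and it equals $z_l(s^-)$ if $l>M$. In both cases it is bounded by the right side of (17) at $s$. That expression is $\beta$-monotone, so (10) completes the proof. ∎

## V. Stability

For an admissible $\mathbf m$, define

$$\Gamma=\max_i\Gamma_{m_i},\qquad \gamma_{\mathbf m}=\frac{7K\Gamma}\mu,\qquad X(t)=\max_i\Big(|e_i|+|\rho_i|+\sum_l|z_{il}|\Big).$$

The gain $\gamma_{\mathbf m}$ depends only on $\mathbf m$, $K$, $\mu$, $T_d$, $B$ and $b_1,\dots,b_{\bar m+2}$.

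**Theorem 1.** Consider (1)–(2) under the algorithm of Section IV, with $q_{\max}\le\infty$. Suppose that Assumption 1 holds and

$$45KB\le\mu. \tag{18}$$

Then the following statements hold for every admissible $\mathbf m$.

(i) If $Q\ge\bar m$ bounds all orders on $[0,t]$ and $0\le\beta\le b_Q/4$, then

$$\|e(t)\|\le\exp(-\beta t)\big(2K\|e(0)\|+\gamma_{\mathbf m}\chi\big)+\gamma_{\mathbf m}\,|\delta+\vartheta|_{\beta,t}. \tag{19}$$

Moreover, $X(t)\le C_1[\exp(-\beta t)\|e(0)\|+D(t)]$, where $C_1$ depends only on $K,\mu,p,B,\Gamma$. In particular, both bounds always hold with $\beta=0$.

(ii) If $H$ and $\delta$ grow at most polynomially, then $q_i(t)=O(\log t)$ and

$$X(t)\le C_1\sup_{t/2\le\tau\le t}\big(\delta(\tau)+\vartheta(\tau)\big)+O\big(\exp(-\sqrt t/3)\big). \tag{20}$$

(iii) If, in addition to the hypotheses of (ii), $\varphi\to0$, then

$$\limsup_{t\to\infty}\|e(t)\|\le\gamma_{\mathbf m}\limsup_{t\to\infty}\delta(t). \tag{21}$$

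*Proof.* (i) By (3), (5) and (15), we have $\dot e=-H(t)e+v$, where

$$v_i=\rho_i+\sum_lz_{il}-\nu_i-\mathbb 1_{\{m_i=1\}}w_i.$$

Lemma 6 and $p\ge\mathbf 1$ give $\|v(\tau)\|\le22B\|e\|_{\beta,\tau}+3\Gamma D(\tau)$ for $\tau\le t$. This bound is $\beta$-monotone. Variation of constants and (4) therefore yield

$$\|e\|_{\beta,t}\le K\exp(-\beta t)\|e(0)\|+\frac K{\mu-\beta}\big(22B\|e\|_{\beta,t}+3\Gamma D(t)\big).$$

Since $\beta\le B/4$, condition (18) gives $\mu-\beta\ge44KB$ and $\mu-\beta\ge6\mu/7$. Absorbing the term in $\|e\|_{\beta,t}$, we obtain

$$\|e\|_{\beta,t}\le2K\exp(-\beta t)\|e(0)\|+\gamma_{\mathbf m}D(t).$$

This proves (19). Substitution in (17) gives the bound on $X$.

(ii) The function $\vartheta$ is bounded. Part (i) with $\beta=0$ shows that $e$, and hence $y$, grows at most polynomially. An activation from order $q$ at time $\tau$ requires $|y_i(\tau)|\ge\bar\theta2^q\varphi(\tau)$, and $1/\varphi$ grows at most polynomially. Thus all orders on $[0,t]$ are bounded by some $Q(t)=O(\log t)$ with $Q(t)\ge\bar m$.

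Because $b_l^{1/l}\to1$, we have $b_{Q(t)}/4\ge t^{-1/2}$ for large $t$. We may therefore apply (i) on $[0,t]$ with $\beta=t^{-1/2}$. For this choice,

$$|\delta+\vartheta|_{\beta,t}\le\sup_{[t/2,t]}(\delta+\vartheta)+\exp(-\sqrt t/2)\sup_{[0,t/2]}(\delta+\vartheta).$$

The last term and the initial-value terms are $O(\exp(-\sqrt t/3))$, which proves (20).

(iii) Use the same $\beta$ and the same splitting in (19), and note that $\vartheta\to0$. ∎

**Remark 2.** Take $q_{\max}=\infty$, $\varphi\to0$, bounded $H$, and $d=\nu=0$. For a smooth target, the same controller then satisfies

$$\limsup_{t\to\infty}\|e(t)\|\le\inf_{m\ge1}\ \gamma_{(m,\dots,m)}\limsup_{t\to\infty}|x_0^{(m)}(t)|.$$

Every target with some derivative tending to zero is tracked in continuous time. The corresponding gain bound in [3, Theorem 2(iii)] concerns only $m=q_{\max}$ and applies once the cap is reached.

**Remark 3.** For $\mathbf m=\mathbf 1$, the proof of (i) never uses the two threshold tests. Estimate (19) is then an ISS bound with no threshold term. It holds for arbitrary piecewise constant orders that decrease by at most one at a time.

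## VI. Detection of Insufficient and Superfluous Orders

We say that $w_i$ is *eventually polynomial of order $m_i$* if, for large $t$, it equals a polynomial of degree exactly $m_i-2$. For $m_i=1$, this means that it eventually vanishes. When $d_i=0$, a polynomial target of degree $d$ gives $m_i=d+1$.

**Theorem 2.** Suppose that the hypotheses of Theorem 1 hold, $H$ is bounded, and $\mathbf m$ is admissible.

(i) If $\varphi\to0$, $m_1=\dots=m_n=m$ and $\delta=o(\theta_m)$, then $q_i(t)\le m$ for all $i$ and all large $t$.

(ii) There is $c>0$, independent of the initial state, $w$ and $\nu$, with the following property. If, for all large $t$,

$$\delta(t)\le c\,\theta_{\underline m}(t)\qquad\text{and}\qquad |w_i^{(m_i-2)}(t)|\ge\theta_{\bar m}(t)/c\ \ \text{whenever }m_i\ge2, \tag{22}$$

then $q_i(t)=m_i$ for all $i$ and all large $t$.

(iii) If $\varphi\to0$, $\nu=0$ and each $w_i$ is eventually polynomial of order $m_i$, then $q_i(t)=m_i$ for all large $t$, and $\|e(t)\|=O(\exp(-b_{\bar m}t/4))$.

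*Proof.* We begin with a criterion for removing superfluous states. Suppose that, for all large $t$,

$$|y_i(t)|+\sum_{l\ge m_i}|\xi_{il}(t)|\le\theta_{m_i}(t)/3. \tag{23}$$

Then activations from orders $q_i\ge m_i$ eventually stop. At every sufficiently late decision instant with $q_i>m_i$, the left side of the deletion test is at most $2\theta_{m_i}/3<\theta_{q_i-1}$. Hence $q_i\le m_i$ eventually.

Let $\bar H$ bound the absolute row sums of $H$. Since $z_{il}=\xi_{il}$ for $l\ge m_i$, the left side of (23) is at most $(\bar H+1)X+\delta$. In all three parts $\delta$ is bounded, so (20) applies.

(i) For $m\ge2$, we have $\theta_{m-1}=o(\theta_m)$. Thus $\delta+\vartheta=o(\theta_m)$ for every $m\ge1$. By (20), $X=o(\theta_m)$, and (23) follows.

(ii) Take $c\le1$. Then $\delta+\vartheta\le2\theta_{\bar m}$ eventually, and (20) gives $X\le3C_1c_\varphi\theta_{\bar m}$ eventually. For $m_i\ge2$, equations (15) and (22) imply

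$$|\xi_{i,m_i-1}(t)|\ge\Big(\frac1{c\,b_1\cdots b_{m_i-2}}-3C_1c_\varphi\Big)\theta_{\bar m}(t).$$

Choose $c$ so small that each of these brackets is positive. Inactive states are zero, so $q_i(t)\ge m_i$ for all large $t$.

It follows that $\vartheta=0$ eventually. A second application of (20) gives $X\le2C_1c_\varphi c\,\theta_{\underline m}$ for large $t$. If also $c\,[2C_1c_\varphi(\bar H+1)+1]\le1/3$, then (23) holds, and $q_i=m_i$ eventually.

(iii) For large $t$, we have $\delta=0$, and $w_i^{(m_i-2)}$ is a nonzero constant whenever $m_i\ge2$. Since $\theta_{\bar m}\to0$, part (ii) applies.

Choose $t_0$ after which $q_i=m_i$, $\rho_i=0$ and $\delta=0$. In the proof of Lemma 6, the initial values of the first $m_i-1$ states enter only through the initial value of $z''$. That proof and the proof of (19) therefore apply from time $t_0$, with $Q=\bar m$ and with $\chi$ replaced by $\max_i\sum_l|z_{il}(t_0)|$. Taking $\beta=b_{\bar m}/4$ gives the rate. ∎

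**Remark 4.** The orders in (iii) are minimal. At a fixed order $q$, we have, in the sense of distributions,

$$w_i^{(q-1)}=-e_i^{(q)}-\prod_{l<q}(d/dt+b_l)\,y_i.$$

If $e\to0$, then $y_i\to0$. Convolution with a test function of unit integral shows that the eventual polynomial $w_i^{(q-1)}$ is zero, so $q\ge m_i$.

No rule that only increases the order can satisfy (iii) when $q_{\max}\ge2$. Indeed, the target may move at constant speed until the order rises, and then stop smoothly.

**Remark 5.** With $\varphi=1$, part (ii) tolerates small persistent noise, provided the leading derivatives exceed a fixed level. With $\varphi=1/\log(3+t)$, it covers nonpolynomial targets. For example, if $d=\nu=0$ and $q_{\max}\ge3$, the target $(1+t)^{5/2}+\sin\sqrt{1+t}$ leads to order three.

**Remark 6.** The hypothesis $\delta=o(\theta_m)$ in (i) cannot be replaced by $\delta\to0$ for any deterministic causal rule that satisfies (iii) with $q_{\max}>m$. To see this, take $d=\nu=0$. For $k=1,2,\dots$, hold $x_0^{(m)}=1/k$ for at least one time unit and until $q_1=m+1$, and then decrease it smoothly to $1/(k+1)$. Each wait is finite by (iii) and causality. The resulting target has $x_0^{(m)}\to0$, but $q_1=m+1$ at arbitrarily late times.

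Like the gain condition in [3], condition (18) uses information about the graph. On a fixed graph, it can be replaced by dead-zone gain adaptation in the spirit of [15]. At each decision instant, agent $i$ checks whether $|\sigma_i|\ge\varphi^2$ has occurred since its previous decision, or since time zero at the first decision. If so, it raises $\kappa_i$ by one, linearly over the next $T_d$ time units.

**Theorem 3.** Let the graph be fixed, with every agent reachable from the target. Let $\nu=0$ and $\varphi\to0$, let $\mathbf m$ be admissible, and let each $w_i$ be eventually polynomial of order $m_i$. Use the gain adaptation above with arbitrary $\kappa_i(0)>0$ and any sequence satisfying (7). Then all gains and orders are eventually constant, the final orders are $q_i=m_i$, and $e\to0$ exponentially.

*Proof.* Since $\kappa_i(t)\le\kappa_i(0)+t/T_d$, the proof of Lemma 5 gives global existence. Let $S$ be the set of agents with $\kappa_i\to\infty$. For $i\notin S$, the gain is eventually constant and $|\sigma_i|<\varphi^2$ eventually.

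Choose $\lambda>0$ and $p\ge\mathbf 1$ with $H_0p\ge\lambda p$. Along the given trajectory, define

$$\hat\kappa_i=\max\{\kappa_i,45B/\lambda\},\qquad \hat\nu_i=(\kappa_i-\hat\kappa_i)\sigma_i.$$

Then $y_i=\hat\kappa_i\sigma_i+\hat\nu_i$ and $\hat\nu=O(\varphi^2)$. The matrix $\operatorname{diag}(\hat\kappa_i)H_0$ grows at most linearly and, by Remark 1, satisfies (4) with $K=1$ and $\mu=45B$. Theorem 1 therefore applies to this trajectory with the data $\hat\kappa,\hat\nu$.

By (20), $X\to0$. For $m_i\ge2$, the state $\xi_{i,m_i-1}^*$ is eventually a nonzero constant, so $q_i\ge m_i$ eventually. Then $\vartheta=0$ eventually, and (20) improves to $X=O(\varphi^2)$. Consequently,

$$\dot\sigma=-H_0y+O(\varphi^2).$$

Suppose that $S\ne\emptyset$, and put $\ell^T=\mathbf 1^TH_0^{-1}$, which is positive by Lemma 3. The off-diagonal entries of $H_0$ are nonpositive, so $\sum_{i\in S}\ell_i(H_0)_{ij}\ge1$ for $j\in S$. Also $y_j=O(\varphi^2)$ for $j\notin S$. Hence $V=\sum_{i\in S}\ell_i|\sigma_i|$ satisfies

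$$\dot V\le-\sum_{j\in S}\kappa_j|\sigma_j|+C\varphi^2$$

for almost all large $t$. For every $k>0$, it follows that eventually $\dot V\le-kV+C\varphi^2$. Integrating, and splitting the integral at $t/2$, gives $\limsup V/\varphi^2\le Cc_\varphi^2/k$. Thus $V=o(\varphi^2)$, and the gains in $S$ stop increasing, a contradiction.

All gains are therefore eventually constant, and $y=O(\varphi^2)$. Since $\varphi^2=o(\theta_1)$, condition (23) holds, and $q_i=m_i$ eventually. From some time on, $(e,z)$ solves a finite-dimensional autonomous linear system and tends to zero. Such a solution decays exponentially. ∎

## VII. Comparison of Decay Rates and Gains

The order-$q$ controller in [3] acts on $\sigma_i$ with transfer function $-\sum_{l=0}^{q-1}k_ls^{-l}$. Its gains are positive and satisfy

$$k_1<\lambda_1k_0^2/4,\qquad k_{l+1}<k_l^2/(4k_{l-1}),\quad 1\le l\le q-2. \tag{24}$$

The *decay rate* of a linear system is the negative of the largest real part of its eigenvalues.

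**Theorem 4.** Let the graph be fixed, with every agent reachable from the target. Let all proportional gains equal $\kappa$, and let $q\ge2$.

(i) Let $b_1\ge\dots\ge b_{q-1}>0$ have sum $B_q<\kappa\lambda_1$; conditions (7) and (18) are not required. For any fixed orders $q_i\le q$, the loop (3), (5), (6) with $\rho=0$ has decay rate at least $\min\{b_{q-1}/2,\ \kappa\lambda_1-B_q\}$. The choice $b_l=\kappa\lambda_1/q$ gives at least $\kappa\lambda_1/(2q)$.

(ii) If the agent graph is undirected and connected, every common controller $-\sum_{l<q}k_ls^{-l}$ with $k_0=\kappa$ gives decay rate at most $\kappa\lambda_1/q$.

(iii) If, in addition, (24) holds, the decay rate is less than $q\,4^{1-q}\kappa\lambda_1$. For $d=\nu=0$ and $x_0^{(q)}=1$, some agent has steady error larger than $2^{q(q-1)}(\kappa\lambda_1)^{-q}$ in modulus.

*Proof.* (i) Let $s$ be an eigenvalue with $\operatorname{Re}s>-b_{q-1}/2$, and let $(e,\xi)$ be an eigenvector. Solving (6) gives $\xi_{il}=b_lW_l(s)e_i$, where $|W_l(s)|\le1$. Thus $e\ne0$ and

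$$|se_i+\kappa(H_0e)_i|\le B_q|e_i|.$$

Take $\lambda<\lambda_1$ and $p$ from Lemma 3. At an index maximizing $|e_i|/p_i$, we have $\operatorname{Re}[(H_0e)_i/e_i]\ge(H_0p)_i/p_i\ge\lambda$. Hence $\operatorname{Re}s\le B_q-\kappa\lambda$. Let $\lambda\uparrow\lambda_1$.

(ii) The mode $\lambda_1$ has characteristic polynomial $s^q+\lambda_1\sum_{l<q}k_ls^{q-1-l}$. Its $q$ roots sum to $-\kappa\lambda_1$.

(iii) Under (24), these roots are real and negative, as shown in the proof of [3, Theorem 2(i)]. The reciprocals of their moduli sum to $k_{q-2}/k_{q-1}$, so the smallest modulus is at most $qk_{q-1}/k_{q-2}$. Induction in (24) gives $k_l/k_{l-1}<4^{-l}\kappa\lambda_1$. This proves the rate bound and also gives

$$k_{q-1}<\kappa(\kappa\lambda_1)^{q-1}2^{-q(q-1)}.$$

The steady error is $-H_0^{-1}\mathbf 1/k_{q-1}$. Since $H_0^{-1}$ is nonnegative, its largest row sum is at least its spectral radius $1/\lambda_1$. ∎

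**Remark 7.** In the setting of [3], choose $B=\kappa\lambda_1/45$ and sequence (8b). Then $K=1$ and $\Gamma_1\le66$, and (19) with $\mathbf m=\mathbf 1$ gives

$$\|e(t)\|\le2\exp\Big(-\frac{\kappa\lambda_1t}{2880\,q_{\max}}\Big)\|e(0)\|+\frac{462}{\kappa\lambda_1}\sup_{\tau\le t}|\dot x_0(\tau)|.$$

This holds for all order schedules in Remark 3 that respect the cap. The overshoot and gain are free of $q_{\max}$, and the exponent matches the limit in Theorem 4(ii) up to an absolute constant.

Without a cap, sequence (8a) loses only a factor of order $\log^2q$ in the rate at order $q$. For fixed $K,\mu,B,T_d$, it also gives $\gamma_{(q,\dots,q)}=\exp(O(q\log q))$, whereas Theorem 4(iii) forces a gain of at least $2^{q^2-O(q)}$ under (24).

Our numerical constants are conservative. These rate and gain comparisons are asymptotic in the order, and the gains of [3] can be faster at small orders. Also, [3] bounds the derivatives of $e$, while Theorem 1 bounds $e$ and the controller states, since higher derivatives of $e$ need not exist under noise or switching graphs.

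## VIII. Conclusion

A cascade of integral stages with summable nonincreasing gains has a peak gain that is bounded independently of its length and of how that length changes. When the proportional loop is uniformly exponentially stable and (18) holds, this gives ISS estimates for all comparison orders without an order cap or message exchange. With bounded weights and vanishing thresholds, the same estimates show that local activation and deletion recover each agent's minimal order for noise-free polynomial signals.

Two limitations remain. The activation test is monitored continuously. In addition, without a cap and outside the hypotheses of Theorems 2 and 3, we prove only logarithmic growth of the order for polynomially bounded data, not that it settles.
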